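# A Short Proof of a Corrected Class-Imbalance Convergence Bound for Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Xie, Chen, Yi, Shin, and Nallanathan bounds the optimality gap of split federated learning (SFL) in terms of the class imbalance of the scheduled clients. We show that this theorem is false as stated, even for strongly convex quadratic losses, so it cannot be proved at its stated strength. We then give a short, self-contained proof of a corrected version over the same range of learning rates. Under the original assumptions, the correction gives a one-round descent inequality, and a stationarity bound when imbalance and drift are small enough. Adding the Polyak–Łojasiewicz (PL) inequality, which is shown to be necessary, gives a geometric bound of the original form. The proof merges the two sub-models by a change of scale and views the aggregate as an expectation over one random client–class pair. The triangle inequality and one scalar recursion then control the entire bias.**

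***Index Terms*—Split federated learning, class imbalance, client drift, convergence analysis.**

## I. Introduction

Federated learning (FL) trains a shared model by averaging local updates [2]. SFL moves the later layers of each local model to a server, which reduces the work of the clients [3]. When only a few clients can be scheduled, their pooled data may be far from class-balanced. Xie *et al.* [1] design a scheduling policy against this effect. They justify it by [1, Theorem 1], which asserts that the optimality gap of a non-convex loss decays geometrically to a level governed by the imbalance.

Such a result must overcome three difficulties. 1) *Coupled Sub-Models*: The two parts of the model have different learning rates, and the gradient of each depends on both. 2) *Biased Aggregation*: Class imbalance, within-class differences, and local drift all move the aggregate away from the global gradient. 3) *Non-Convexity*: A small gradient need not imply a small optimality gap.

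For the coupling, [1] uses a two-block descent inequality from [4], of a form also found in [5]. It then derives the client-side estimates and obtains the server-side ones by analogy. However, the drift estimate [1, (37)] omits the effect of one block's movement on the other block's gradient. (Equation numbers refer to the authors' manuscript.)

For the bias, the closest earlier work is Fed-CBS [6], which contains the imbalance measure and the class-wise assumptions used here. Drift is usually controlled by expanding squared distances, as in [7], [8]. The short analysis of biased stochastic gradient descent in [9] supplies our descent step, but it takes the bias bound as a hypothesis. Among recent studies, [10] treats biased scheduling under bounded gradient second moments, and [11] separates label imbalance from class-conditional heterogeneity in FL. The work in [12] removes dissimilarity assumptions for uniform sampling through a longer sequence of lemmas.

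For non-convex losses, geometric decay follows from the PL inequality [13], which is also necessary for gradient descent [14]. The passage from (42) to (43) in [1] invokes smoothness instead. Smoothness bounds the squared gradient norm from above by a multiple of the gap, whereas that step needs a bound from below.

This paper makes the following contributions:

- We disprove [1, Theorem 1]. Four examples show that a repair needs a further hypothesis, an additive drift term, a factor of the number of classes, and a contraction factor in which drift interacts with dissimilarity.
- We prove a corrected theorem with these changes. It retains the conclusion that lower imbalance gives a better bound.
- We replace the nested, block-by-block estimates of [1] by a single computation in mean-square norm. No lemma of [1] and no other convergence theorem is used. The tools are classical, and the simplification lies in how they are combined.

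Section II describes the learning mechanism. Section III states the corrected theorem, Section IV examines the original one, and Section V concludes. The main proofs are in the Appendix, and Table I lists the notation.

**TABLE I. Notation Summary**

| Notation | Definition |
|---|---|
| $Q$; $J$; $I$ | Numbers of classes; local iterations; rounds |
| $b\in\{c,s\}$ | Client-side or server-side block |
| $\eta_b$; $\gamma$ | Learning rate of block $b$; aggregation step |
| $\mathcal M_i$; $p_u$ | Clients scheduled in round $i$; weight of client $u$ |
| $\mathcal G(\mathcal M)$; $\bar{\mathcal G}$ | Skewness; bound on its conditional mean |
| $\Delta_i$ | Expected optimality gap after $i$ rounds |

## II. System Model and Learning Mechanism

The model is $\boldsymbol w=(\boldsymbol w^c,\boldsymbol w^s)$, and $\nabla_b$ denotes the gradient in block $b$. Client $u$ holds $D_u$ samples, of which a fraction $a_{u,q}$ belongs to class $q$. Let $L_q$ and $L_{u,q}$ be the global and local losses of class $q$. The global and local objectives are

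$$L=\frac1Q\sum_{q=1}^Q L_q>0,\qquad L_u=\sum_{q=1}^Q a_{u,q}L_{u,q}.$$

We fix $\boldsymbol w_0$ and write $L^*=\inf L$ and $\Delta_i=\mathbb E[L(\boldsymbol w_i)]-L^*$.

### A. SFL with Client Sampling

Round $i$ consists of three steps.

1) **Client Sampling**: The server selects a nonempty, possibly random set $\mathcal M_i$. Each $u\in\mathcal M_i$ has weight $p_u=D_u/\sum_{v\in\mathcal M_i}D_v$.

2) **Model Training**: Starting from $\boldsymbol w_{u,0}=\boldsymbol w_i$, both blocks take $J$ stochastic gradient steps:
$$\boldsymbol w^b_{u,j+1}=\boldsymbol w^b_{u,j}-\eta_b\tilde\nabla_bL_u(\boldsymbol w_{u,j}).\tag{1}$$

3) **Model Aggregation**: For a fixed $\gamma>0$, the server sets
$$\boldsymbol w^b_{i+1}=\boldsymbol w^b_i-\frac{\gamma\eta_b}{J}\sum_{u\in\mathcal M_i}p_u\sum_{j=0}^{J-1}\tilde\nabla_bL_u(\boldsymbol w_{u,j}).\tag{2}$$

The choice $\gamma=1$ is the update analyzed in [1, (30)], while $\gamma=J$ averages the scheduled models. As in the analysis of [1], the split is fixed. If $\eta_c=\eta_s$, the iterates do not depend on the cut layer, so it may then vary across clients and rounds.

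### B. Skewness Measurement

The scheduled class proportions and their skewness are

$$\bar a_q=\sum_{u\in\mathcal M_i}p_ua_{u,q},\qquad \mathcal G(\mathcal M_i)=\sum_{q=1}^Q\Big(\bar a_q-\frac1Q\Big)^2.$$

Let $\mathbb E_i$ denote expectation given the history before $\mathcal M_i$ is drawn. Let $\bar{\mathcal G}$ be a constant with $\mathbb E_i[\mathcal G(\mathcal M_i)]\le\bar{\mathcal G}$ for all $i$. If each set is drawn afresh from a fixed distribution, one may take $\bar{\mathcal G}=\mathbb E[\mathcal G(\mathcal M)]$, the quantity used in [1].

## III. Convergence Analysis

### A. Assumptions and Rescaling

We state the four assumptions of [1] with one constant per block, as they are used in its theorem and proof.

**Assumption 1.** (Smoothness) For $F=L$ and each $F=L_{u,q}$, the gradient $\nabla_cF$ is $L_c$-Lipschitz in $\boldsymbol w^c$ and $L_{cs}$-Lipschitz in $\boldsymbol w^s$. Likewise, $\nabla_sF$ is $L_s$-Lipschitz in $\boldsymbol w^s$ and $L_{sc}$-Lipschitz in $\boldsymbol w^c$. By averaging, the same holds for $F=L_u$.

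**Assumption 2.** (Gradient Noise) Given everything preceding a local iteration, $\tilde\nabla_bL_u-\nabla_bL_u$ has mean zero and second moment at most $\kappa_b^2$.

**Assumption 3.** (Dissimilarity Between Classes) There are constants $\delta_b\ge1$ and $\psi_b\ge0$ with $\frac1Q\sum_q\|\nabla_bL_q\|^2\le\delta_b\|\nabla_bL\|^2+\psi_b^2$ everywhere.

**Assumption 4.** (Similarity Within Classes) For all $u$ and $q$, we have $\|\nabla_bL_{u,q}-\nabla_bL_q\|\le\zeta_b$ everywhere.

The square on the right of Assumption 3 is missing from the statement in [1], but it is present in [1, (35)] and in [6]. Our first counterexample covers both readings.

Put $\chi=\max\{L_{cs},L_{sc}\}/\sqrt{L_cL_s}$, $\lambda_b=(1+\chi)\eta_bL_b$, $\lambda=\max_b\lambda_b$, and

$$\zeta^2=\sum_b\eta_b\zeta_b^2,\qquad \psi^2=\sum_b\eta_b\psi_b^2,\qquad \nu^2=\sum_b\lambda_b\eta_b\kappa_b^2.$$

Introduce coordinates $\boldsymbol z^b=\boldsymbol w^b/\sqrt{\eta_b}$, and write $f,f_q,f_u,f_{u,q}$ for $L,L_q,L_u,L_{u,q}$ as functions of $\boldsymbol z$. Block $b$ of every gradient is multiplied by $\sqrt{\eta_b}$, so both learning rates in (1) and (2) become $1$. Define

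$$|\boldsymbol v|_\lambda^2=\sum_b\lambda_b\|\boldsymbol v^b\|^2\le\lambda\|\boldsymbol v\|^2.$$

**Lemma 1.** *Under Assumption 1, each $F\in\{f,f_u\}$ satisfies*

$$\|\nabla F(\boldsymbol z+\boldsymbol v)-\nabla F(\boldsymbol z)\|\le\sqrt\lambda\,|\boldsymbol v|_\lambda,\tag{3}$$

$$\big|F(\boldsymbol z+\boldsymbol v)-F(\boldsymbol z)-\langle\nabla F(\boldsymbol z),\boldsymbol v\rangle\big|\le\tfrac12|\boldsymbol v|_\lambda^2.\tag{4}$$

*Proof:* See Appendix A. ∎

Inequality (4) is the two-block descent inequality of [1], [4], [5] in the new coordinates.

### B. Convergence Bound

Local drift enters through $\rho$ and $\tau$, and $\theta$ combines drift with imbalance:

$$\rho=\frac1J\sum_{j=0}^{J-1}(1+\lambda)^j-1,\qquad \tau=\nu\sqrt{\lambda(J-1)},\qquad \theta=\sqrt{Q\bar{\mathcal G}}+\rho\sqrt{1+Q\bar{\mathcal G}^{1/2}}.$$

Also set

$$m_b=\eta_b(1-2\delta_b\theta^2),\qquad m=\min_bm_b,\qquad C_2=(1+\rho)^2(\zeta+\tau)^2+\frac{\gamma\nu^2}{J}.$$

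**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $0<\eta_b\le\frac{1}{2\gamma(1+\chi)L_b}$ for both blocks. Then every round satisfies*

$$\mathbb E_i[L(\boldsymbol w_{i+1})]\le L(\boldsymbol w_i)-\frac\gamma2\sum_bm_b\|\nabla_bL(\boldsymbol w_i)\|^2+\gamma(C_2+\theta^2\psi^2).\tag{5}$$

*If $m>0$, then*

$$\frac1I\sum_{i=0}^{I-1}\mathbb E\|\nabla L(\boldsymbol w_i)\|^2\le\frac{2\Delta_0}{\gamma mI}+\frac{2(C_2+\theta^2\psi^2)}{m}.\tag{6}$$

*If, in addition, the PL inequality $\|\nabla L\|^2\ge2\mu(L-L^*)$ holds with $\mu>0$, then*

$$\Delta_I\le C_1^I\Delta_0+\frac{1-C_1^I}{1-C_1}\,\gamma(C_2+\theta^2\psi^2),\tag{7}$$

*where $C_1=\max\{0,1-\gamma\mu m\}<1$. If instead $m\le0$, then (7) holds without the PL inequality for $C_1=1+\gamma\lambda(2\theta^2\max_b\delta_b-1)$. The fraction is read as $I$ when $C_1=1$.*

*Proof:* See Appendix B. ∎

For $\gamma=1$, the learning-rate condition is exactly that of [1]. Both $\theta$ and $C_1$ are nondecreasing in $\bar{\mathcal G}$, and the fraction in (7) equals $\sum_{i<I}C_1^i$. Hence reducing the skewness tightens the bound, which is the conclusion that motivates the scheduling policy of [1].

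## IV. Examination of the Original Bound

### A. Counterexamples

In our notation, [1, Theorem 1] asserts that Assumptions 1–4, $\gamma=1$, and $\lambda\le1/2$ imply

$$\Delta_I\le H_1^I\Delta_0+\frac{1-H_1^I}{1-H_1}\big(H_2+\psi^2\bar{\mathcal G}\big).\tag{8}$$

Here $\bar{\mathcal G}=\mathbb E[\mathcal G(\mathcal M)]$, $K_b=4\eta_b^2L_b^2J(J-1)$, and

$$H_1=1-\sum_b\eta_bL_b\Big(1-\frac{8K_b}{1-K_b}-2B\delta_b\bar{\mathcal G}\Big),$$

$$H_2=4\zeta^2+\nu^2+\sum_b\frac{4(J-1)\eta_b^3L_b^2\kappa_b^2+2K_b\eta_b\zeta_b^2/B}{1-K_b}.$$

The symbol $B$ is defined in [1] as the batch size, although here it appears to stand for $Q$. Its value does not affect the next result.

**Proposition 1.** *There are deterministic instances satisfying the hypotheses of (8), all with $H_2=0$, that exhibit the following failures.*

1) *The schedule is balanced and $0\le H_1<1$, but $\Delta_I=\Delta_0>0$ for every $I$.*
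2) *The schedule is balanced and $\Delta_0=0$, but $\Delta_1>0$.*
3) *We have $J=1$ and $\Delta_0=0$, but $\Delta_1=\frac Q4\psi^2\bar{\mathcal G}>0$, where $Q>4$ is any even integer.*
4) *The right side of (8) tends to zero, but $\Delta_I\to\infty$.*

*In cases 2–4, $L$ is a strongly convex quadratic.*

*Proof:* See Appendix C. ∎

Case 1 shows that a further hypothesis is needed. Cases 2 and 3 refute (8) for every value of $H_1$, and account for the terms $\rho$ and $\sqrt{Q\bar{\mathcal G}}$ in $\theta$. Case 4 accounts for the product of $\delta_b$ with the drift in $m_b$. Case 2 is an instance of the known fact that local steps displace the fixed points of federated averaging [15], [16].

### B. Comparison with the Corrected Bound

**Remark 1.** The PL inequality is the weakest hypothesis that can restore a uniform contraction, as is known for gradient descent [14]. Take $J=\gamma=1$ and $\nu=\zeta=\bar{\mathcal G}=0$, so that a round maps $\boldsymbol z$ to $\boldsymbol z-\nabla f(\boldsymbol z)$. Suppose that $\Delta_1\le H\Delta_0$ from every starting point, for some $H<1$. Then (4) gives

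$$(1-H)(f(\boldsymbol z)-L^*)\le f(\boldsymbol z)-f(\boldsymbol z-\nabla f(\boldsymbol z))\le\Big(1+\frac\lambda2\Big)\big(\max_b\eta_b\big)\|\nabla L(\boldsymbol w)\|^2,$$

which is a PL inequality.

**Remark 2.** For $\gamma=1$ and $\lambda(J-1)\le1/4$, the shorter proof also gives $C_2\le4\zeta^2+\nu^2\le H_2$. The second inequality holds because $K_b\le1/2$. The first is immediate for $J=1$. For $J\ge2$, convexity of $j\mapsto(1+\lambda)^j$ and the Cauchy–Schwarz inequality give

$$(1+\rho)^2\le\Big(\frac{1+e^{1/4}}2\Big)^2<\frac43,\qquad(\zeta+\tau)^2\le\Big(\zeta+\frac\nu2\Big)^2\le\frac34\Big(4\zeta^2+\frac{\nu^2}2\Big).$$

To obtain constants that are affine in the skewness, as in (8), one may replace $\theta^2$ throughout Theorem 1 by its upper bound $3Q\bar{\mathcal G}+2\rho^2+Q\rho^4$. We do not claim that the numerical constants are optimal.

## V. Conclusion

The convergence theorem of [1] does not hold as stated. We proved a corrected bound of the same form, for the same learning rates, from one descent step and one mean-square estimate of the bias. Geometric decay requires the PL inequality, and the bound must account for drift and for the number of classes. With these changes, the analysis still supports scheduling clients whose pooled data are balanced.

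## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol d=\nabla F(\boldsymbol z+\boldsymbol v)-\nabla F(\boldsymbol z)$ and $\alpha_b=\sqrt{\lambda_b}\|\boldsymbol v^b\|$. Changing one block at a time and applying Assumption 1 gives

$$\frac{\|\boldsymbol d^c\|}{\sqrt{\lambda_c}}\le\frac{\alpha_c+\chi\alpha_s}{1+\chi},\qquad\frac{\|\boldsymbol d^s\|}{\sqrt{\lambda_s}}\le\frac{\alpha_s+\chi\alpha_c}{1+\chi}.$$

By convexity of the square, $\sum_b\|\boldsymbol d^b\|^2/\lambda_b\le\alpha_c^2+\alpha_s^2=|\boldsymbol v|_\lambda^2$. This proves (3). By Cauchy–Schwarz, it also gives $|\langle\boldsymbol d,\boldsymbol v\rangle|\le|\boldsymbol v|_\lambda^2$. Replacing $\boldsymbol v$ by $t\boldsymbol v$ yields

$$|\langle\nabla F(\boldsymbol z+t\boldsymbol v)-\nabla F(\boldsymbol z),\boldsymbol v\rangle|\le t|\boldsymbol v|_\lambda^2,$$

and integration over $t\in[0,1]$ proves (4). ∎

### B. Proof of Theorem 1

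Fix a round starting at $\boldsymbol z$, and put $\boldsymbol g=\nabla f(\boldsymbol z)$. Given $\mathcal M_i$, draw an auxiliary pair $(u,q)$ with probability $p_ua_{u,q}$, independently of the mini-batches. A bar over a vector denotes its average over this pair alone. Write $\|X\|_{\mathbb E}=(\mathbb E_i\|X\|^2)^{1/2}$, where the expectation includes the pair. This is a norm, and $\|\bar X\|_{\mathbb E}\le\|X\|_{\mathbb E}$ by Jensen's inequality.

Let $\boldsymbol g_j=\nabla f_u(\boldsymbol z_{u,j})$, and let $\boldsymbol\xi_j$ be the noise in this gradient. The updates (1) and (2) read

$$\boldsymbol z_{u,j}=\boldsymbol z-\sum_{k<j}(\boldsymbol g_k+\boldsymbol\xi_k),\qquad\boldsymbol z^+=\boldsymbol z-\gamma(\boldsymbol h+\boldsymbol n),$$

where $\boldsymbol h=\frac1J\sum_{j<J}\bar{\boldsymbol g}_j$ and $\boldsymbol n=\frac1J\sum_{j<J}\bar{\boldsymbol\xi}_j$. By Assumption 2, the $\boldsymbol\xi_j$ are martingale differences with $\mathbb E_i|\boldsymbol\xi_j|_\lambda^2\le\nu^2$. Orthogonality and Jensen's inequality give

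$$\mathbb E_i\Big|\sum_{k<j}\boldsymbol\xi_k\Big|_\lambda^2\le j\nu^2,\qquad\mathbb E_i\boldsymbol n=\boldsymbol 0,\qquad\mathbb E_i|\boldsymbol n|_\lambda^2\le\frac{\nu^2}J.\tag{9}$$

*1) Descent:* Use (4), (9), the bound $\frac12|\boldsymbol h+\boldsymbol n|_\lambda^2\le\lambda\|\boldsymbol h\|^2+|\boldsymbol n|_\lambda^2$, and $\gamma\lambda\le\frac12$. Completing the square as in [9], we get

$$\begin{aligned}\mathbb E_if(\boldsymbol z^+)-f(\boldsymbol z)&\le-\gamma\,\mathbb E_i\langle\boldsymbol g,\boldsymbol h\rangle+\frac\gamma2\|\boldsymbol h\|_{\mathbb E}^2+\frac{\gamma^2\nu^2}J\\&=-\frac\gamma2\|\boldsymbol g\|^2+\frac\gamma2\|\boldsymbol h-\boldsymbol g\|_{\mathbb E}^2+\frac{\gamma^2\nu^2}J.\end{aligned}\tag{10}$$

*2) Imbalance:* Put $S^2=\frac1Q\sum_{k=1}^Q\|\nabla f_k(\boldsymbol z)\|^2$. By Assumption 4, $\boldsymbol g_0$ lies within $\zeta$ of $\sum_ka_{u,k}\nabla f_k(\boldsymbol z)$, which is the conditional mean of $\nabla f_q(\boldsymbol z)$ given $u$. Each class $k$ is drawn with probability $\mathbb E_i\bar a_k\le1/Q+\bar{\mathcal G}^{1/2}$. Therefore

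$$A:=\|\boldsymbol g_0\|_{\mathbb E}\le\zeta+\|\nabla f_q(\boldsymbol z)\|_{\mathbb E}\le\zeta+\sqrt{1+Q\bar{\mathcal G}^{1/2}}\;S.\tag{11}$$

Averaging the same approximation over $u$ and applying Cauchy–Schwarz gives

$$\|\bar{\boldsymbol g}_0-\boldsymbol g\|_{\mathbb E}\le\zeta+\Big\|\sum_k\Big(\bar a_k-\frac1Q\Big)\nabla f_k(\boldsymbol z)\Big\|_{\mathbb E}\le\zeta+\sqrt{Q\bar{\mathcal G}}\;S.\tag{12}$$

*3) Drift:* Let $r_j=A+\|\boldsymbol g_j-\boldsymbol g_0\|_{\mathbb E}$, so that $\|\boldsymbol g_j\|_{\mathbb E}\le r_j$. By (3), (9), and the triangle inequality,

$$r_j\le A+\tau+\lambda\sum_{k<j}r_k\qquad(0\le j<J).$$

Induction gives $r_j\le(1+\lambda)^j(A+\tau)$, which is the discrete Grönwall inequality. Averaging over $j$ yields

$$\|\boldsymbol h-\bar{\boldsymbol g}_0\|_{\mathbb E}\le\frac1J\sum_{j<J}(r_j-A)\le\rho A+(1+\rho)\tau.\tag{13}$$

*4) Combination:* By (11)–(13), $\|\boldsymbol h-\boldsymbol g\|_{\mathbb E}\le\theta S+(1+\rho)(\zeta+\tau)$. Hence

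$$\tfrac12\|\boldsymbol h-\boldsymbol g\|_{\mathbb E}^2\le\theta^2S^2+(1+\rho)^2(\zeta+\tau)^2.$$

Assumption 3 gives $S^2\le\sum_b\delta_b\|\boldsymbol g^b\|^2+\psi^2$, and $\|\boldsymbol g^b\|^2=\eta_b\|\nabla_bL(\boldsymbol w_i)\|^2$. Substitution in (10) proves (5).

If $m>0$, summing the expectation of (5) over $i<I$ and using $\Delta_I\ge0$ proves (6). Inserting the PL inequality into (5) gives

$$\Delta_{i+1}\le C_1\Delta_i+\gamma(C_2+\theta^2\psi^2).\tag{14}$$

If $m\le0$, the gradient term in (5) is at most $\frac\gamma2(2\theta^2\max_b\delta_b-1)\|\boldsymbol g\|^2$, whose coefficient is nonnegative. Taking $\boldsymbol v=-\boldsymbol g/\lambda$ in (4) shows that $\|\boldsymbol g\|^2\le2\lambda(f(\boldsymbol z)-L^*)$, so (14) holds with the second value of $C_1$. In both cases $C_1\ge0$, and iterating (14) proves (7). ∎

### C. Proof of Proposition 1

In every instance, $\boldsymbol w=(x,y)\in\mathbb R^2$ has scalar blocks, $\gamma=1$, and $\eta_c=\eta_s=\eta$. There are $Q$ clients of equal size, and client $q$ holds only class $q$. Gradients are exact, $L_{u,q}=L_q$, and all losses are separable in $x$ and $y$. Thus $\kappa_b=\zeta_b=\chi=0$ and $H_2=0$. Except in case 3, we take $Q=2$ and schedule both clients, so $\bar{\mathcal G}=0$.

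*Case 1:* Let $J=1$, $0<\eta\le1/2$, and $L_1=L_2=3-\cos x-\cos y$. The assumptions hold with $L_b=\delta_b=1$ and $\psi_b=0$. Since $\|\nabla L\|\le\sqrt2$, the unsquared form of Assumption 3 also holds, with $\delta=2$. In either reading, $H_1=1-2\eta$. The point $\boldsymbol w_0=(\pi,\pi)$ is stationary, so $\Delta_I=4$ for all $I$. However, (8) asserts $\Delta_I\le4(1-2\eta)^I$.

*Case 2:* Let $J=2$, $\eta=1/10$, and

$$L_1=1+\frac{(x-1)^2}2+\frac{y^2}2,\qquad L_2=1+\frac{(x+2)^2}4+\frac{y^2}2.$$

Then $L_b=1$ and $\nabla L=(3x/4,y)$. Assumption 3 holds with $\delta_b=2$, $\psi_c^2=2$, and $\psi_s=0$, because $\frac58x^2-\frac x2+1\le\frac98x^2+2$.

Start at the minimizer $(0,0)$. The two $x$-gradients of client 1 are $-1$ and $\eta-1$, and those of client 2 are $1$ and $1-\eta/2$. Their mean is $\eta/8$, so $\boldsymbol w_1=(-\eta^2/8,0)$ and $\Delta_1>0$. The right side of (8) is zero.

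*Case 3:* Let $J=1$, $\eta=1/2$, and $L_q=1+\frac12((x-s_q)^2+y^2)$, where $s_q=1$ for half of the classes and $s_q=-1$ for the others. Then $L=\frac32+\frac12(x^2+y^2)$. The assumptions hold with $L_b=\delta_b=\psi_c=1$ and $\psi_s=0$, so $\psi^2=1/2$.

Schedule the clients with $s_q=1$, which gives $\bar{\mathcal G}=1/Q$. One round moves the minimizer $(0,0)$ to $(1/2,0)$, so $\Delta_1=1/8$. The right side of (8) is $\psi^2\bar{\mathcal G}=1/(2Q)$.

*Case 4:* Let $J=2$, $\eta=1/20$, $\varepsilon=1/100$, and

$$L_1=1+\frac{(\varepsilon+1)x^2+y^2}2,\qquad L_2=1+\frac{(\varepsilon-1)x^2+y^2}2.$$

Then $L=1+\frac12(\varepsilon x^2+y^2)$. The assumptions hold with $L_c=1+\varepsilon$, $L_s=1$, $\delta_c=1+\varepsilon^{-2}$, $\delta_s=1$, and $\psi_b=0$. Since $K_b<1/9$ and $\sum_b\eta L_b<1$, we have $0<H_1<1$. Thus the right side of (8) tends to zero.

A client whose loss has curvature $k$ in $x$ contributes the average gradient $k(1-\eta k/2)x$. Averaging over $k=\varepsilon\pm1$ shows that each round multiplies $x$ by

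$$1-\eta\varepsilon+\frac{\eta^2(1+\varepsilon^2)}2>1.$$

Hence $\Delta_I\to\infty$ from $\boldsymbol w_0=(1,0)$. ∎
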